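# Can a Random Text Replace a Coin?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In Fontani's theory of very efficient identification, a polynomial-time learner receives an informant, an informant and a coin, or a random text. We ask whether the text can do the work of the coin. We characterize the classes identifiable from random texts, and deduce that text and coin are equivalent when every language has two polynomially small elements. In general, coin learners for classes satisfying Fontani's separation condition can all be replaced by text learners if and only if dense polynomial-time properties admit explicit constructions. Even the replacement for whole classes would give a deterministic polynomial-time construction of primes. Fontani's condition is known to suffice on informant if and only if $\mathcal P=\mathcal{NP}$, and with a coin if and only if $\mathcal{NP}=\mathcal{RP}$. We prove that it suffices on random texts if and only if $\mathcal{NP}=\mathcal{RP}$ and all tally $\mathcal{NP}$ search problems are solvable in polynomial time. Oracles separate this third threshold from the other two.

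**Key Words:** Learning Theory, Derandomization

**Category:** I.2.6, F.1.3

## 1 Introduction

This paper compares two sources of randomness available to a polynomial-time learner: its examples and its coin. The setting is that of [Fontani 01]. A learner must settle on an index for an unknown member of a uniformly p-time class of languages. It is *efficient* if it needs a number of examples polynomial in the least index of the language. It is *very efficient* if that number is polynomial in the length of the least index. The learner is a deterministic function, placed in one of three environments:

(1) It is told, for $x=0,1,2,\dots$, whether $x$ belongs to the language (*identification on informant*).

(2) It receives independent random elements of the language, each element $x$ having probability at least inverse polynomial in $x$ (*measure identification*).

(3) It receives the informant and a sequence of coin tosses (*identification with probability*).

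Fontani proves that a learner of type (1) can be simulated by one of type (2). The same holds for type (3) in the efficient setting, where the coin is useless. The abstract of [Fontani 01] announces the simulation of (3) by (2) in the very efficient setting too, but the body does not prove it.

We therefore ask: can a random text replace a coin? One might expect so, since fair bits can be extracted from independent draws. A text, however, may repeat one number for a very long time. We show that this is the only obstacle, and that removing it amounts to solving the explicit construction problem of complexity theory.

Without time bounds, random texts were related to other environments in [Angluin 88] and [Montagna and Simi 99]. The extraction method we use is that of [von Neumann 51]. Examples serve as a source of coin tosses for PAC learning in [Haussler et al. 91]. More recently, [Ben-David et al. 26] showed that proper PAC learning from positive data may need a coin, and samples consisting of a single point are the obstacle there too. Their separation is information-theoretic. In our setting the question is computational, since the simulation exists if $\mathcal P=\mathcal{NP}$.

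In Section 3 we characterize efficient and very efficient measure identification, for which [Fontani 01] gives only sufficient conditions. It follows that measure identification coincides with identification with probability when every language has two small elements.

In Section 4 we prove that coin learners can always be replaced, under Fontani's separation condition $(*')$, if and only if dense p-time properties have explicit constructions. We then determine exactly when $(*')$ suffices for very efficient measure identification. This supplies the missing companion of Fontani's equivalences with $\mathcal P=\mathcal{NP}$ and $\mathcal{NP}=\mathcal{RP}$.

In Section 5 we show that no relativizing argument identifies the new threshold with either of the old ones, or derives the simulation from $\mathcal P=\mathcal{BPP}$.

## 2 Preliminaries

The set of natural numbers is $\omega$, and $|i|$ is the binary length of $i$, with $|0|=0$. Cantor's pairing function $\langle x,y\rangle$ is polynomially bounded, p-time invertible, and at least $\max(x,y)$. Polynomials have nonnegative integer coefficients and a positive constant term.

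The *informant* of $S\subseteq\omega$ is the binary sequence whose $x$-th bit is 0 exactly when $x\in S$. We write $S|n$ for its first $n$ bits.

### 2.1 Uniform classes

**Definition 1** A *uniform class* $\mathcal W=\{L_i:i\in\omega\}$ is a class of languages with a fixed indexing for which "$x\in L_i$" is decidable in time polynomial in $|i|+|x|$. For $L\in\mathcal W$, let $m(L)$ be its least index and let $\ell(L)=|m(L)|$.

All languages are assumed nonempty, so that they have texts. Fontani's separation condition is the following.

$(*')$ For some polynomial $p$, any two distinct $L,L'\in\mathcal W$ differ at some $x\le p(\max(\ell(L),\ell(L')))$.

We denote by $(\circ')$ the same requirement imposed only on pairs with $L\cap L'\neq\emptyset$. Condition $(\circ)$ is $(\circ')$ with $m$ in place of $\ell$.

### 2.2 Identification paradigms

A learner is a p-time function of a finite initial segment of its data. It *converges to $L$ within $T$ steps* if it returns one and the same index of $L$ on all initial segments of length at least $T$.

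A distribution $\delta$ is *for* $L$ if its support is $L$. It is *bounded by* the polynomial $\bar p$ if $\delta(x)\ge 1/\bar p(x)$ for all $x\in L$. A *$\delta$-text* is an infinite sequence of independent draws from $\delta$.

**Definition 2** Let $\mathcal W$ be a uniform class and $\mathcal V\subseteq\mathcal W$. Indices always refer to $\mathcal W$.

(i) $\mathcal V\in\mathrm{INF}$ if there are a learner and a polynomial $q$ such that, on the informant of each $L\in\mathcal V$, the learner converges to $L$ within $q(\ell(L))$ steps.

(ii) $\mathcal V\in\mathrm{PROB}$ if there are a learner, reading one informant bit and one fair coin toss per step, and a polynomial $q$ with the following property. For all $L\in\mathcal V$ and integers $s\ge1$, the learner converges to $L$ within $q(\ell(L),s)$ steps with probability $>1-1/s$.

(iii) $\mathcal V\in\mathrm{MEAS}$ if for every polynomial $\bar p$ there are a learner and a polynomial $q$ with the following property. For all $L\in\mathcal V$, all $\delta$ for $L$ bounded by $\bar p$, and all $s\ge1$, the learner, given $s$ and a $\delta$-text, converges to $L$ within $q(\ell(L),s)$ steps with probability $>1-1/s$.

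For $\mathcal V=\mathcal W$ these are the paradigms $EX^{v\text{-}eff}_{inf}$, $EX^{v\text{-}eff}_{prob}$ and $EX^{v\text{-}eff}_{meas}(\mathcal D^1)$ of [Fontani 01]. Replacing $\ell$ by $m$ in (iii) gives $EX^{eff}_{meas}(\mathcal D^1)$. We admit subclasses in order to speak of simulating a given learner on those languages on which it succeeds.

By [Fontani 01, Theorem 8], $\mathcal W\in\mathrm{PROB}$ implies $(*')$. By Theorems 3 and 9 of that paper, $(*')$ always implies $\mathcal W\in\mathrm{INF}$ if and only if $\mathcal P=\mathcal{NP}$, and always implies $\mathcal W\in\mathrm{PROB}$ if and only if $\mathcal{NP}=\mathcal{RP}$.

## 3 Measure identification

### 3.1 Basic concepts

Informally, a random text provides an initial part of the informant and one element of the language, possibly very large. It also provides a coin, unless the language has at most one small element. The next definition makes this precise.

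**Definition 3** A *finder* for $\mathcal V\subseteq\mathcal W$ is a p-time function $F$, together with a polynomial $B$, such that for all $L\in\mathcal V$, $a\in L$ and $k\ge\ell(L)$,
$$F(1^k,\;L|B(k),\;a,\;\rho)$$
is an index of $L$ for at least $3/4$ of the strings $\rho\in\{0,1\}^{B(k)}$.

The finder is *blind* if it does not depend on $a$. It is *sure* if, whenever in addition $L\cap[0,B(k))\subseteq\{a\}$, it returns an index of $L$ for every $\rho$.

We may always enlarge $B$, letting $F$ ignore the extra bits. This preserves both properties.

**Notation 1** Let $\nu(x)=2^{-2i-1}$ for $2^i\le x+1<2^{i+1}$. This is a distribution on $\omega$, and $\nu(x)\ge 1/(2(x+1)^2)$. To sample it, count the number $i$ of tosses preceding the first 1, and use $i$ more tosses to choose $x$. The event $i\ge d$ has probability $2^{-d}$. Outside this event, $x<2^d$ and fewer than $2d$ tosses are used.

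For $a\in L$, define $\delta_{L,a}$ as follows: draw $x$ from $\nu$, and return $x$ if $x\in L$ and $a$ otherwise. This is a distribution for $L$ bounded by $2(x+1)^2$.

### 3.2 Main results for MEAS

**Theorem 1** *Let $\mathcal W$ be a uniform class and $\mathcal V\subseteq\mathcal W$.*

*(i) If $\mathcal W$ satisfies $(*')$, then $\mathcal V\in\mathrm{PROB}$ if and only if $\mathcal V$ has a blind finder.*

*(ii) If $\mathcal W$ satisfies $(\circ')$, then $\mathcal V\in\mathrm{MEAS}$ if and only if $\mathcal V$ has a sure finder.*

*(iii) $\mathcal W\in\mathrm{MEAS}$ if and only if $\mathcal W$ satisfies $(\circ')$ and has a sure finder.*

The proof rests on two facts. The first gives the necessary condition, and the second turns guesses that are usually right into a convergent sequence.

**Fact 1** *If $\mathcal W\in\mathrm{MEAS}$, then $\mathcal W$ satisfies $(\circ')$. If $\mathcal W\in EX^{eff}_{meas}(\mathcal D^1)$, then $\mathcal W$ satisfies $(\circ)$.*

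**Proof** Take a learner and a polynomial $q$ for the bound $2(x+1)^2$, and use $s=8$. Let $L\ne L'$ share an element $a$. Put $k=\max(\ell(L),\ell(L'))$ and $T=q(k,8)$, and choose $d$ with $8T\le2^d<16T$.

Suppose that $L$ and $L'$ agree below $16T$. Generate a $\delta_{L,a}$-text and a $\delta_{L',a}$-text from the same draws of $\nu$. Their first $T$ terms coincide with probability at least $1-T2^{-d}\ge7/8$. On each text the $T$-th guess is right with probability $>7/8$. So with positive probability one number is an index of both languages, which is impossible.

Hence $(\circ')$ holds with $p(k)=16q(k,8)$. For the second statement, replace $\ell$ by $m$.

q.e.d.

**Fact 2** *Let $G$ be a p-time function and $N$ a polynomial.*

*(a) Assume $(*')$. Suppose that for all $L\in\mathcal V$ and $k\ge\ell(L)$, the value $G(1^k,L|N(k),\rho)$ is an index of $L$ with probability at least $2/3$ over $\rho\in\{0,1\}^{N(k)}$. Then $\mathcal V\in\mathrm{PROB}$.*

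*(b) Assume $(\circ')$. Suppose that for all $L\in\mathcal V$, $k\ge\ell(L)$ and $\delta$ for $L$ bounded by $\bar p$, the value $G(1^k,\sigma)$ is an index of $L$ with probability at least $2/3$ when $\sigma$ consists of $N(k)$ independent draws from $\delta$. Then Definition 2(iii) is satisfied for $\bar p$.*

**Proof** Let $p$ be the polynomial of the separation condition. Say that $i$ and $j$ *match* if $L_i$ and $L_j$ agree at all $x\le p(\max(|i|,|j|))$ and, in case (b), both contain the first term of the text. This is a p-time test. If $j$ is an index of the target $L$, then by the separation condition $i$ matches $j$ exactly when $i$ is an index of $L$.

Let $M_k=9(k+1)(k+2)$. *Round $k$* runs $G(1^k,\cdot)$ independently $M_k$ times, on disjoint blocks of the first $M_kN(k)$ tosses or draws. Its result $j_k$ is the first output that matches more than half of the outputs, or 0 if there is none.

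If more than half of the outputs are indices of $L$, then so is $j_k$, because two majorities intersect. For $k\ge\ell(L)$, Chebyshev's inequality therefore bounds the probability that $j_k$ is wrong by
$$\frac{M_k/4}{(M_k/6)^2}=\frac1{(k+1)(k+2)}.$$

After $n$ steps the learner finds the largest $k$ with $M_kN(k)\le n$. It computes $j_0,\dots,j_k$ and returns the first of them that matches $j_k$. If there is no such $k$, or no match, it returns 0. Since $k\le n$, this takes polynomial time.

Put $k_0=\ell(L)+s$. The probability that some $j_k$ with $k\ge k_0$ is wrong is at most $1/(k_0+1)<1/s$. If none is wrong, then from step $M_{k_0}N(k_0)$ on the learner always returns the first index of $L$ in the sequence $j_0,j_1,\dots$

q.e.d.

**Proof of Theorem 1** (i) Given a learner with polynomial $q$, put $B(k)=q(k,4)$ and let $F$ be its guess after $B(k)$ steps. This is a blind finder. The converse is Fact 2(a).

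(ii) ($\Rightarrow$) Take a learner and a polynomial $q$ for the bound $2(x+1)^2$. Put $T=q(k,8)$, choose $d$ with $8T\le2^d<16T$, and let $B(k)=32T^2$. Then $B(k)\ge\max(2^d,2dT)$.

The finder simulates $T$ draws from $\delta_{L,a}$, allotting $2d$ bits of $\rho$ to each. If the first $d$ of these bits are all 0, it takes the draw to be $a$. Otherwise it obtains $x<2^d$ as in Notation 1, and $L|B(k)$ tells it whether to keep $x$ or replace it by $a$. It returns the learner's guess on this sample, with $s=8$.

The simulated sample can be coupled with a true one so that they differ with probability at most $T2^{-d}\le1/8$. Hence the guess is right with probability at least $3/4$. If $L\cap[0,B(k))\subseteq\{a\}$, the simulated sample is $(a,\dots,a)$ for every $\rho$. The guess is then independent of $\rho$, so it is always right.

($\Leftarrow$) Fix $\bar p$ and a sure finder $F$. Write $B=B(k)$ and $c=\bar p(B)$, and let $N(k)=48Bc$. We define $G$ as required in Fact 2(b).

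Let $S$ be the set of numbers occurring in the sample. Split the sample into consecutive pairs $(x,y)$. A pair yields the bit 0 if $x<y$, the bit 1 if $x>y$, and nothing if $x=y$. Let $\rho$ consist of the first $B$ bits obtained, padded with zeros if necessary. Return
$$F(1^k,\;S|B,\;\min S,\;\rho).$$

Every element of $L$ below $B$ has probability at least $1/c$, so the expected time until all of them have appeared is at most $Bc$. By Markov's inequality, $S|B=L|B$ except with probability at most $1/24$. (This recovery of the informant is the idea of [Fontani 01, Theorem 4].)

Suppose first that $L$ has at most one element below $B$. Then $S|B=L|B$ implies $L\cap[0,B)\subseteq\{\min S\}$, and the output is right because $F$ is sure.

Suppose next that $L$ has two or more elements below $B$. Then $\max_x\delta(x)\le1-1/c$, so a pair yields a bit with probability
$$1-\sum_x\delta(x)^2\ge 1/c.$$
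The bits obtained from the whole infinite text are independent and fair. Let $\rho^*$ be the first $B$ of them. The expected number of pairs needed to obtain $\rho^*$ is at most $Bc$, so $\rho=\rho^*$ except with probability at most $1/24$.

Moreover, $F(1^k,L|B,\min L,\rho^*)$ is right except with probability at most $1/4$, and $S|B=L|B$ implies $\min S=\min L$. The total error is at most $1/24+1/24+1/4=1/3$, so Fact 2(b) applies.

(iii) Combine (ii) with Fact 1.

q.e.d.

**Definition 4** A uniform class $\mathcal W$ *has $c$ small elements* if, for some polynomial $b$, every $L\in\mathcal W$ has at least $c$ elements below $b(\ell(L))$.

**Corollary 1** *If $\mathcal W$ has one small element, then $\mathcal W\in\mathrm{MEAS}\Rightarrow\mathcal W\in\mathrm{PROB}$. If $\mathcal W$ has two small elements, then $\mathcal W\in\mathrm{MEAS}\Leftrightarrow\mathcal W\in\mathrm{PROB}$.*

**Proof** Let $\mathcal W\in\mathrm{MEAS}$ have one small element. Disjoint languages $L,L'$ differ at $\min L<b(\ell(L))$, so $(\circ')$ implies $(*')$. Take a finder with $B\ge b$. It becomes blind if we replace $a$ by $\min L$, which can be read from $L|B(k)$. Theorem 1(i) gives $\mathcal W\in\mathrm{PROB}$.

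Now let $\mathcal W\in\mathrm{PROB}$ have two small elements. It satisfies $(*')$ and has a finder with $B\ge b$. This finder is vacuously sure, so $\mathcal W\in\mathrm{MEAS}$.

q.e.d.

**Corollary 2** *$\mathcal W\in EX^{eff}_{meas}(\mathcal D^1)$ if and only if $\mathcal W$ satisfies $(\circ)$.*

**Proof** Necessity is Fact 1. Suppose that $(\circ)$ holds with polynomial $p$, and reindex the class by $L'_i=L_{|i|}$. The least new index of $L$ has length $m(L)$, so the new indexing satisfies $(\circ')$.

Put $B=p+1$. Find the least $j\le k$ with $a\in L_j$ and $L_j|B(k)=L|B(k)$, and return the new index $2^j-1$. By $(\circ)$ this is a finder for the new indexing, and it is sure because it ignores $\rho$. Apply Theorem 1 and translate each guess $i$ into $|i|$.

q.e.d.

**Notation 2** We present a set in $\mathcal{NP}$ as $\{z:\exists w\,V(z,w)\}$. Here $V$ is p-time, and $V(z,w)$ implies $z>0$ and $|\langle z,w\rangle|\le r(|z|)$ for a polynomial $r$.

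**Corollary 3** *Every uniform class satisfying $(\circ')$ belongs to $\mathrm{MEAS}$ if and only if $\mathcal P=\mathcal{NP}$.*

**Proof** Suppose $\mathcal P=\mathcal{NP}$ and put $B=p+1$. Prefix search finds in polynomial time some $j$ with $|j|\le k$, $a\in L_j$ and $L_j|B(k)=L|B(k)$. By $(\circ')$ this is a sure finder.

Conversely, given $V$, let $L_{\langle z,w\rangle}$ be $\{z\}$ if $V(z,w)$ holds and $\{0\}$ otherwise. Condition $(\circ')$ holds vacuously. The only text for $\{z\}$ is constant. So if $z$ has a witness, a measure learner given $s=2$ and $q(r(|z|),2)$ copies of $z$ returns some $\langle z,w\rangle$ with $V(z,w)$. Checking its output decides the set.

q.e.d.

## 4 Texts and coins

### 4.1 Basic concepts

For $Q\subseteq\{0,1\}^*$ put $Q_n=Q\cap\{0,1\}^n$, and call $Q_n$ *dense* if it has at least $2^{n-1}$ elements. Consider the following statements, in which $f$ ranges over p-time functions.

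(TS) For every $Q\in\mathcal P$ there is $f$ with $f(1^n)\in Q_n$ whenever $Q_n\ne\emptyset$.

(EC) For every $Q\in\mathcal P$ there is $f$ with $f(1^n)\in Q_n$ whenever $Q_n$ is dense.

(EC$_0$) The conclusion of (EC) holds for those $Q\in\mathcal P$ for which each $Q_n$ is empty or dense.

Clearly (TS) $\Rightarrow$ (EC) $\Rightarrow$ (EC$_0$). Statement (TS) says that tally $\mathcal{NP}$ search problems are easy; in its exponential-time form it is studied in [Impagliazzo and Tardos 89] and [Allender and Watanabe 90]. The other two are explicit construction hypotheses of the kind considered in [Allender 89] and [Chen et al. 23].

If some language in $\mathrm{DTIME}(2^{O(n)})$ needs circuits of size $2^{\Omega(n)}$ at all large lengths, there is a pseudorandom generator with logarithmic seed length [Impagliazzo and Wigderson 97]. Trying all seeds then gives (EC).

**Fact 3** *Assume (EC$_0$). Then:*

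*(i) An $n$-bit prime can be constructed deterministically in time polynomial in $n$, for all $n\ge2$.*

*(ii) Every tally set in $\mathcal{RP}$ is in $\mathcal P$, and $\mathcal{ZPP}\ne\mathcal{EXP}$.*

*(iii) If $\mathcal{NP}=\mathcal{RP}$, then (TS) holds.*

**Proof** Consider a randomized p-time algorithm on inputs $1^n$ whose success can be recognized in polynomial time, and whose success probability for each $n$ is either 0 or at least $1/2$. We may assume that it uses exactly $r(n)$ tosses, for a strictly increasing polynomial $r$. Applying (EC$_0$) to the set of successful toss sequences, we find a successful run deterministically whenever one exists.

For (i), sample $O(n)$ numbers of $n$ bits and test them by [Agrawal, Kayal and Saxena 04]. For (ii), let success mean acceptance, and recall that diagonalization gives a tally set in $\mathcal{EXP}\setminus\mathcal P$. For (iii), look for a member of $Q_n$ by prefix search, using an amplified $\mathcal{RP}$ algorithm.

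q.e.d.

### 4.2 Main results for PROB and MEAS

**Theorem 2** *Consider the statements:*

*(a) (EC).*

*(b) For every uniform class $\mathcal W$ satisfying $(*')$ and every $\mathcal V\subseteq\mathcal W$: $\;\mathcal V\in\mathrm{PROB}\Rightarrow\mathcal V\in\mathrm{MEAS}$.*

*(c) For every uniform class $\mathcal W$: $\;\mathcal W\in\mathrm{PROB}\Rightarrow\mathcal W\in\mathrm{MEAS}$.*

*(d) (EC$_0$).*

*Then (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d).*

**Proof** (a) $\Rightarrow$ (b). Let $p$ witness $(*')$. By Theorem 1(i), $\mathcal V$ has a blind finder $F$ with polynomial $B$; we omit its argument $a$. We shall make it sure.

Let the polynomial $v(k)\ge k$ bound the length of the outputs of $F$ at parameter $k$. Put
$$B'(k)=B(k)+p(v(k))+1.$$
For $c\le B'(k)$ let $\alpha_{k,c}=\{c\}|B'(k)$. These strings are exactly the informant segments of length $B'(k)$ that show at most one element.

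Call $\rho\in\{0,1\}^{B(k)}$ *good for $(k,c)$* if $j=F(1^k,\{c\}|B(k),\rho)$ satisfies $L_j|B'(k)=\alpha_{k,c}$. Put $n(k,c)=\langle k,c+B(k)\rangle$. Let $Q$ contain, for all $k$ and $c\le B'(k)$, the strings of length $n(k,c)$ whose first $B(k)$ bits are good for $(k,c)$. Then $Q\in\mathcal P$. Let $f$ be given by (EC).

Suppose that $L\in\mathcal V$, $k\ge\ell(L)$ and $L|B'(k)=\alpha_{k,c}$. Every $\rho$ that produces an index of $L$ is good, so $Q_{n(k,c)}$ is dense. Conversely, a good $\rho$ produces some $j$ with $|j|\le v(k)$ such that $L_j$ agrees with $L$ up to $p(v(k))$. Then $L_j=L$ by $(*')$.

Define a finder with polynomial $B'$ as follows. If its informant segment is some $\alpha_{k,c}$, it runs $F$ with the first $B(k)$ bits of $f(1^{n(k,c)})$ in place of $\rho$. Otherwise it runs $F$ unchanged. This finder is sure, and Theorem 1(ii) gives $\mathcal V\in\mathrm{MEAS}$.

(b) $\Rightarrow$ (c). Every uniform class in PROB satisfies $(*')$.

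(b) $\Rightarrow$ (a) and (c) $\Rightarrow$ (d). Given $Q\in\mathcal P$, define a uniform class $\mathcal W_Q$ by
$$L_i=\begin{cases}\{|i|\}&\text{if the binary expansion of $i$ is $1w$ with }w\in Q,\\ \{0\}&\text{otherwise.}\end{cases}$$
Each member $\{e\}$ has $\ell(\{e\})=e$, so $(*')$ holds. Let $\mathcal V$ consist of $\{0\}$ and of the languages $\{n+1\}$ for which $Q_n$ is dense.

The following is a blind finder for $\mathcal V$, with $B(k)=2k+1$. Read $e$ from the informant. If $e=0$, return 0. Otherwise try two random strings $w$ of length $e-1$, and return $1w$ for one that lies in $Q$, if there is one. Thus $\mathcal V\in\mathrm{PROB}$.

Suppose $\mathcal V\in\mathrm{MEAS}$, with polynomial $q$. The only text for $\{n+1\}$ is constant. So whenever $\{n+1\}\in\mathcal V$, the learner given $s=2$ and $q(n+1,2)$ copies of $n+1$ returns $1w$ with $w\in Q_n$. Setting $f(1^n)=w$ proves (b) $\Rightarrow$ (a).

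If each $Q_n$ is empty or dense, then $\mathcal V=\mathcal W_Q$. The same argument then proves (c) $\Rightarrow$ (d).

q.e.d.

Statement (c) is the implication announced in the abstract of [Fontani 01]. It is true under the circuit lower bound recalled above. An unconditional proof, however, would settle questions which to our knowledge are open (for primes, see [Chen et al. 23]).

**Corollary 4** *If $EX^{v\text{-}eff}_{prob}\subseteq EX^{v\text{-}eff}_{meas}(\mathcal D^1)$, then $n$-bit primes can be constructed deterministically in time polynomial in $n$, and $\mathcal{ZPP}\ne\mathcal{EXP}$.*

**Proof** Combine Theorem 2 with Fact 3.

q.e.d.

**Remark 1** The obstacle persists if all languages are infinite and the measure learner may use the indices of any other uniform class.

Let $A$ be a tally set in $\mathcal{ZPP}$. Take an algorithm for $A$ that never errs, answers with probability at least $3/4$, and uses $r(n)$ tosses on $1^n$, with $r$ a strictly increasing polynomial. If the tosses $w$ make it answer $b\in\{0,1\}$ on $1^n$, where $n\ge1$, let the index $1w$ name
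$$L=\{n\}\cup\{x\ge2^n:x\equiv b \pmod 2\}.$$
Let all other indices name $\omega$. Distinct languages have distinct minima, and $\min L\le\ell(L)$, so $(*')$ holds. Reading $n$ from the informant and running the algorithm gives a blind finder. Hence the class is in PROB.

Polynomially many draws from $\delta_{L,n}$ are all equal to $n$ with probability tending to 1. So for all large $n$ a measure learner must be right on the constant sample. Testing whether $2^n$ belongs to the language it guesses reveals $b$. Such a learner therefore puts $A$ in $\mathcal P$.

We can now determine when Fontani's condition suffices on random texts.

**Theorem 3** *Every uniform class satisfying $(*')$ belongs to $\mathrm{MEAS}$ if and only if $\mathcal{NP}=\mathcal{RP}$ and (TS) holds.*

**Proof** ($\Rightarrow$) For every $Q\in\mathcal P$ the whole class $\mathcal W_Q$ belongs to MEAS. Running its learner on constant texts, as in Theorem 2, produces a member of every nonempty $Q_n$. This is (TS).

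Now take $V$ and $r$ as in Notation 2. If $z>0$ has binary digits $z_0,\dots,z_{|z|-1}$, put
$$E_z=\{0,1\}\cup\{2+2i+z_i:i<|z|\}.$$
These sets are distinct from one another and from $\{0,1\}$. Define $\mathcal W_V$ by letting $L_{\langle z,w\rangle}$ be $E_z$ if $V(z,w)$ holds, and $\{0,1\}$ otherwise.

If $E_z\in\mathcal W_V$, then $\max E_z\le2|z|+1$ and $|z|\le\ell(E_z)\le r(|z|)$. So $(*')$ holds. By hypothesis and Theorem 1, $\mathcal W_V$ has a finder $F$.

On input $z$, put $k=r(|z|)$ and compute $F(1^k,E_z|B(k),0,\rho)$ for random $\rho$. Accept if the result is $\langle z,w\rangle$ with $V(z,w)$. This never accepts when $z$ has no witness, and accepts with probability at least $3/4$ otherwise. Hence $\mathcal{NP}=\mathcal{RP}$.

($\Leftarrow$) Let $\mathcal W$ satisfy $(*')$ with polynomial $p$. For $k\ge\ell(L)$, the indices of $L$ of length at most $k$ are exactly the solutions $j$ of
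$$|j|\le k,\qquad L_j|(p(k)+1)=L|(p(k)+1).$$
Finding such a $j$ is an $\mathcal{NP}$ search problem. Since $\mathcal{NP}=\mathcal{RP}$, prefix search solves it in randomized polynomial time with probability at least $3/4$. This is a blind finder, so $\mathcal W\in\mathrm{PROB}$. Since (TS) implies (EC), Theorem 2 gives $\mathcal W\in\mathrm{MEAS}$.

q.e.d.

## 5 Relativized identification

The threshold in Theorem 3 follows from $\mathcal P=\mathcal{NP}$ and implies $\mathcal{NP}=\mathcal{RP}$. We now show that it differs from both relative to oracles. The oracle is available to the learners and to the algorithms defining uniform classes. The proofs of Theorems 1–3 and of Fact 3(iii) remain valid.

**Theorem 4** *Each of the following holds relative to some oracle.*

*(i) $\mathcal{NP}=\mathcal{RP}$ and (TS) hold, but $\mathcal P\ne\mathcal{NP}$. Thus $(*')$ suffices for MEAS but not for INF.*

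*(ii) $\mathcal{NP}=\mathcal{RP}$ holds and (TS) fails. Thus $(*')$ suffices for PROB but not for MEAS.*

*(iii) $\mathcal P=\mathcal{BPP}$ holds and (EC$_0$) fails. Thus some uniform class is in PROB but not in MEAS.*

The statements about learning follow from Theorems 2 and 3 and their proofs. For (i), note also that a learner on informant for $\mathcal W_V$ decides the set presented by $V$.

As statements about complexity classes, (ii) and (iii) are essentially known; compare [Heller 86] and [Impagliazzo and Naor 88]. Part (i) combines the coding of $\mathcal{NP}$ into $\mathcal{RP}$, as in [Rackoff 82], with a collapse for tally problems, as in [Book, Wilson and Xu 82]. The difficulty is to keep both codings intact while diagonalizing.

**Proof** (i) Oracles are sets of strings over $\{0,1,2\}$. Let $K^O$ be the set of binary codes $y$ of triples $(e,z,1^t)$ such that the $e$-th nondeterministic machine, with oracle $O$, accepts $z$ within $t$ steps. We arrange that $|y|>t$. The set $K^O$ is complete for $\mathcal{NP}^O$.

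For $j=\langle e,\langle n,t\rangle\rangle$, *question $j$* asks for an accepting path of machine $e$ on $1^n$ with at most $t$ steps. Since $t\le j$, such a path is described by $j$ bits and makes at most $j$ queries, each of length at most $j$.

We use three kinds of strings:

- the *free strings* $0xz$, where $x,z$ are binary and $|x|=|z|$;
- the *block of $y$*, consisting of the strings $1yr$ with $r\in\{0,1\}^{|y|}$;
- *answer $j$*, consisting of the strings $21^i0^{j-i}$ with $i<j$, all of length $j+1$.

Call $O$ *legal* if it satisfies the following two requirements.

(L1) If $y\notin K^O$, then $O$ contains no string of the block of $y$. If $y\in K^O$, it contains at least half of them.

(L2) If question $j$ has a solution relative to $O$, then the membership bits of answer $j$ describe one.

Requirement (L1) gives $\mathcal{NP}^O=\mathcal{RP}^O$. Requirement (L2), applied to a machine that guesses a member of $Q_n$, gives (TS). What is required of a block or an answer depends only on shorter strings. So every initial part that is legal up to some length extends to a legal oracle.

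We build a legal oracle for which the set
$$X^O=\{x:\exists z\,(|z|=|x|\text{ and }0xz\in O)\}\in\mathcal{NP}^O$$
is not in $\mathcal P^O$. Suppose that a legal initial part has been fixed up to length $m$, and call its legal extensions *candidates*. Let $M$ be the next deterministic machine with a polynomial clock. Take $n>m$ large. Let $u\ge2n+1$ be a bound, polynomial in $n$, on the running time of $M$ on inputs of length $n$.

*Settling the questions.* Starting from the empty assignment $\pi_{-1}$, define partial assignments $\pi_0\subseteq\dots\subseteq\pi_u$ as follows. Choose a candidate $O_j$ extending $\pi_{j-1}$, if possible one for which question $j$ has a solution. To obtain $\pi_j$, add the values of $O_j$ on answer $j$. If there is a solution, add also the values of $O_j$ on the queries of the path described by that answer.

Thus $\pi_j$ mentions only strings of length at most $j+1$. The assignment $\pi=\pi_u$ mentions at most $u(u+1)$ strings and is extended by the candidate $O_u$.

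**Claim** *Let $O$ be a candidate extending $\pi$. Let $S\supseteq\mathrm{dom}\,\pi$ be a set of at most $3u^2$ strings of length at most $u+1$. Then there is $\bar S\supseteq S$, with fewer than $2^{n-1}$ elements, such that any choice of values for the free strings of length $2n+1$ outside $\bar S$ is realized by a candidate $O'$ that agrees with $O$ on $S$.*

For each $y\in K^O$ fix one accepting path. Let $\bar S$ be the closure of $S$ under this rule: if a string of the block of $y$ lies in $\bar S\cap O$, add the queries on the path for $y$. Each string adds at most $u$ strings, of less than half its length. Hence $\bar S$ has $2^{O(\log^2u)}$ elements, which is less than $2^{n-1}$ for large $n$.

Define $O'$ by induction on length:

- It agrees with $O$ on $\bar S$ and on all strings of length at most $2n$.
- It takes the chosen values on the free strings of length $2n+1$ outside $\bar S$.
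- For $|y|\ge n$, a string of the block of $y$ outside $\bar S$ belongs to $O'$ exactly when $y\in K^{O'}$.
- Each answer $j>u$ is set so as to satisfy (L2).
- Everywhere else it agrees with $O$.

We check (L1). Nothing changes for $|y|<n$, so let $|y|\ge n$. If $y\in K^{O'}$, then $O'$ omits fewer than $2^{n-1}$ strings of the block, which is less than half. If $y\notin K^{O'}$, then no string of the block lies in $\bar S\cap O$, since otherwise the accepting path for $y$ would have been preserved. So $O'$ contains no string of the block.

We check (L2) for $j\le u$ by induction on $j$. Nothing changes for $j<2n$. Let $j\ge2n$, and suppose that question $j$ has a solution relative to $O'$. By induction $O'$ is legal up to length $j$, so its part up to that length extends to a candidate. That candidate extends $\pi_{j-1}$ and gives question $j$ a solution. Therefore $O_j$ was chosen with a solution, and $\pi$ fixes both an answer and all the queries on the path it describes. Since $O'$ extends $\pi$, this answer is valid for $O'$. The Claim is proved.

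*Diagonalizing.* Apply the Claim to $O_u$ with $S=\mathrm{dom}\,\pi$. By counting, there is $x\in\{0,1\}^n$ such that no free string $0xz$ with $|z|=n$ lies in $\bar S$. Leaving all these strings out, we obtain a candidate $O'$ that extends $\pi$ and has $x\notin X^{O'}$. If $M^{O'}$ accepts $x$, keep $O'$.

Otherwise apply the Claim to $O'$, with $S$ consisting of $\mathrm{dom}\,\pi$ and the queries of $M^{O'}$ on $x$. Some $0xz$ with $|z|=n$ lies outside the new $\bar S$. Putting it in, we obtain a candidate $O''$ with $x\in X^{O''}$, while $M^{O''}$ still rejects $x$.

In either case, fix the resulting candidate up to length $u+1$ and pass to the next machine. The limit oracle is legal, and $X^O\notin\mathcal P^O$.

(ii) Repeat the construction without questions, answers and (L2), so that $\pi$ is empty. In the first application of the Claim $\bar S$ is then empty, and we may take $x=1^n$. We obtain $\mathcal{NP}^O=\mathcal{RP}^O$ and $X^O\cap1^*\notin\mathcal P^O$. So (TS) fails for $Q=\{z:01^{|z|}z\in O\}$.

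(iii) We use the following known result: if $H$ is PSPACE-complete, then $\mathcal P^{H\oplus G}=\mathcal{BPP}^{H\oplus G}$ for a comeager set of oracles $G$ ([Impagliazzo and Naor 88]; see also [Fenner et al. 03]).

Read $G$ as a table of maps $C:\{0,1\}^n\to\{0,1\}^{n-1}$ and $D:\{0,1\}^{n-1}\to\{0,1\}^n$, for all $n\ge1$. Let
$$Q=\{w:|w|\ge1\text{ and }D(C(w))\ne w\}.$$
This is the lossy code problem of [Korten 22]. For every $G$ and $n\ge1$ the set $Q_n$ is dense, because the range of $D$ has at most $2^{n-1}$ elements.

Take a clocked p-time machine and a finite part of $G$. Choose a large $n$ whose tables are still unassigned, and run the machine on $1^n$. Whenever it asks about an unassigned value $C(w)$ or $D(y)$, pair that argument with an unused partner and set $C(w)=y$ and $D(y)=w$. Partners are available because only polynomially many are used. If the output is an unpaired string of length $n$, pair it too.

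The output is now outside $Q_n$ for every extension of this finite assignment. So each machine fails on a dense open set of oracles $G$, and (EC$_0$) fails on a comeager set. Any $G$ lying in both comeager sets gives the required oracle $H\oplus G$.

q.e.d.

**Remark 2** Theorem 2 gives an exact equivalent for the replacement of individual learners, statement (b). For whole classes it places the inclusion (c) between (EC) and (EC$_0$), and Theorem 1 characterizes the classes for which the inclusion holds. We do not know whether (c) is equivalent to either hypothesis in general. By Fact 3(iii), all four statements of Theorem 2 are equivalent if $\mathcal{NP}=\mathcal{RP}$.
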